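# The Cost of Accuracy in Heuristic Search for Generalized Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider approximating a matrix of $n$ columns by $r_1$ of its columns together with $r_2$ unrestricted vectors, for fixed $r_1,r_2$. We determine how many nodes a search must evaluate in the worst case when its heuristics use only singular values of residual matrices, known to any finite relative precision. Let $\rho_c^2=1+(r_1-c)/(r_2+1)$. In Schatten $p$-norms with $1\le p\le2$, an approximation ratio strictly between $\rho_c$ and $\rho_{c-1}$ takes $\Theta(n^c)$ evaluations, for $1\le c\le r_1$. The lower bound holds in every unitarily invariant norm. For $p>2$ a ratio of order $n^{1/2-1/p}$ takes $O(n)$ evaluations, and any ratio of smaller order takes $\Omega(n^{r_1})$. Under the Exponential Time Hypothesis, a ratio below $\rho_{c-1}$ costs every deterministic algorithm time $L^{\Omega(c/\log r_1)}$ on inputs of length $L$, provided $c/\log r_1$ is large enough.

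## 1 Introduction

Let $X$ be a real matrix with $n$ columns. Fix $r_1\ge1$ and $r_2\ge0$, and put $k=r_1+r_2$. The double low-rank representation (DLRR) of (Shah et al. 2018; He et al. 2019) is

$$X\approx SA_1+VA_2, \tag{1}$$

where the *selection* $S$ consists of $r_1$ columns of $X$, and $V$ has $r_2$ arbitrary columns. The case $r_2=0$ is the Column Subset Selection Problem (CSSP).

Errors are measured in a unitarily invariant norm $\Theta$, scaled to agree with the spectral norm on matrices of rank one. We write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $p=1,2,\infty$ give the Nuclear, Frobenius and Spectral norms. The errors of interest are:

$$\boxed{\begin{aligned}
E_{\rm PCA}(X,r)&=\min_{\operatorname{rank}Z\le r}\Theta(X-Z)\\
\operatorname{err}(S)&=\min_{A_1,V,A_2}\Theta(X-SA_1-VA_2)\\
e^*&=\min_S\operatorname{err}(S)
\end{aligned}} \tag{2}$$

A selection has *ratio* $\rho$ if $\operatorname{err}(S)\le\rho e^*$.

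For a column subset $Q$, let $R(Q)$ be the projection of $X$ on the orthogonal complement of $\operatorname{span}Q$. The algorithm of (Shah et al. 2018) searches the graph of column subsets using

$$f(Q)=E_{\rm PCA}(R(Q),k-|Q|),\qquad g(Q)=E_{\rm PCA}(R(Q),r_2).$$

The heuristic $f$ gives an optimal selection. The heuristic $f+\epsilon g$ is reported to be much faster, and guarantees

$$\operatorname{err}(S)\le e^*+\epsilon E_{\rm PCA}(X,r_2). \tag{3}$$

We ask how far this exchange of accuracy for speed can be improved by other heuristics of the same kind.

A **spectral search** is an adaptive, possibly randomized algorithm that accesses $X$ only through *evaluations*. An evaluation names a column subset $Q$ of any size and returns the singular values of $R(Q)$, each within a factor $1+\eta$. The algorithm may choose any $\eta>0$ as a function of the dimensions. Its guarantee must hold with probability at least $1/2$ for all valid answers. This covers $f$, $g$, $f+\epsilon g$ and every other function of the residual spectrum at finite precision, with any order of visiting the nodes.

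Our results are stated in terms of

$$\rho_c=\sqrt{1+\frac{r_1-c}{r_2+1}},\qquad 0\le c\le r_1 .$$

**Theorem 1:** Let $1\le c\le r_1$.

(a) In a Schatten $p$-norm with $1\le p\le2$, every ratio $\rho>\rho_c$ is attained by a deterministic spectral search with $\binom nc+r_1n$ evaluations, and by a randomized one with $\big\lceil\binom nc/\binom{r_1}c\big\rceil+r_1n$ evaluations.

(b) In every unitarily invariant norm, for $n\ge k+1+r_1$, a spectral search with ratio $\rho<\rho_{c-1}$ needs at least
$$\frac12\binom{n-k-1}{c}\Big/\binom{r_1}{c}-1$$
evaluations in the worst case.

For example, in the Frobenius CSSP $O(n^c)$ evaluations give any squared ratio above $k+1-c$. For $c<k$, no squared ratio below this value is possible with $o(n^{c+1})$ evaluations. For $p>2$ these intermediate steps disappear.

**Theorem 2:** In a Schatten $p$-norm with $2<p\le\infty$, a spectral search attains ratio $2\rho_0n^{1/2-1/p}$ with $r_1n$ evaluations. A spectral search with ratio $n^{1/2-1/p}/(3\sqrt{r_2+1})$ needs $\Omega(n^{r_1})$ evaluations.

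The same constructions show that (3) can be as expensive as exhaustive search.

**Corollary:** A spectral search that guarantees (3) needs $\Omega(n^{r_1})$ evaluations in the Spectral norm for every fixed $\epsilon<1$. The same holds in every unitarily invariant norm if $\epsilon$ is below a positive constant $\epsilon_0(r_1,r_2)$.

The threshold $1$ is sharp, since for $\epsilon\ge1$ every selection satisfies (3).

The last result applies to algorithms that read the exact entries of $X$. It assumes the Exponential Time Hypothesis (ETH).

**Theorem 3:** Under ETH there is an absolute constant $C$ with the following property. Fix $a\ge1$, $r_1\ge2$, $r_2\ge0$, an integer $c$ with $Ca\log_2r_1\le c\le r_1$, and $\rho<\rho_{c-1}$. In every unitarily invariant norm, no deterministic algorithm attains ratio $\rho$ in time $O(L^a)$ on all rational matrices of bit length $L$. This holds even for matrices with $k+1$ rows.

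The algorithm of Theorem 1(a) runs in time $L^{c+O(1)}$. Under ETH its exponent is therefore optimal up to a factor $O(\log r_1)$, for ratios between $\rho_c$ and $\rho_{c-1}$. For the CSSP, Theorem 3 says that a deterministic algorithm with running time $F(k)L^a$ has worst-case squared ratio at least $k+1-Ca\log_2k$, for every $k\ge2$ and any function $F$.

**Earlier work.** Heuristic search for the CSSP goes back to (Arai, Maung, and Schweitzer 2015; Arai et al. 2016). In the Frobenius CSSP the squared ratio $k+1$ is attainable in polynomial time (Deshpande and Rademacher 2010; Osinsky 2023). The classical lower bounds (Deshpande et al. 2006; Deshpande and Rademacher 2010) compare the best selection with PCA, so they do not limit the ratio to $e^*$. We use versions of their matrices as building blocks. The strongest hardness results we know of are NP-completeness (Shitov 2021) and the absence of an approximation scheme under the Unique Games Conjecture (Çivril 2014).

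Our upper bound combines partial enumeration with a step from (Osinsky 2023). The main contribution is the lower bounds.

Throughout, $[m]=\{1,\dots,m\}$, the $\mathbf e_i$ are standard basis vectors, and vector norms are Euclidean.

## 2 The algorithm

The algorithm in Fig 1 finds the best node at depth $c$ and then descends without backtracking. It uses only $f$.

```
   Input: X, r1, r2, and a depth c.
1  Evaluate f at all subsets of size c.
2  Let Q be the subset with the smallest value.
3  while |Q| < r1 do
4      Evaluate f at all subsets obtained by adding one column to Q.
5      Replace Q by the one with the smallest value.
6  end
7  Return Q.
```

Figure 1: Enumeration to depth $c$, followed by descent

### 2.1 The heuristic function

The value $f(Q)$ is the smallest error of approximating $X$ by $Q$ and $k-|Q|$ unrestricted vectors. Hence $f(Q)\le e^*$ for every subset $Q$ of an optimal selection, and $f(S)=\operatorname{err}(S)$ when $|S|=r_1$. For $p=2$ the next proposition is the step used in (Osinsky 2023).

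**Proposition 1:** Let $\Theta=\|\cdot\|_p$ with $1\le p\le2$. If $|Q|<r_1$ and $j=k-|Q|$, then some child $Q'$ of $Q$ satisfies $f(Q')\le\sqrt{1+1/j}\,f(Q)$.

**Proof:** Put $Y=R(Q)$. If $Y=0$, any child works. If $1\le\operatorname{rank}Y\le j$, adding a column with nonzero residual lowers the rank and gives $f(Q')=0$.

Otherwise take a singular value decomposition $Y=\sum_i\sigma_iu_iv_i^T$, with the $\sigma_i$ decreasing. Put $G=\sum_{i\le j}v_iv_i^T$ and $E=Y(I-G)$. For an index $t$ with $G_{tt}>0$ define

$$E_t=E-E\mathbf e_t\mathbf e_t^TG/G_{tt}.$$

The rows of $Y-E_t$ lie in the range of $G$, so its rank is at most $j$. Its column $t$ is $Y\mathbf e_t\ne0$. Thus $X-E_t$ is spanned by $Q$, column $t$ of $X$, and $j-1$ further vectors. The child that adds column $t$ therefore has $f(Q')\le\|E_t\|_p$.

For $i>j$ we have $Gv_i=0$, and so $\|u_i^TE_t\|^2=\sigma_i^2(1+v_i(t)^2/G_{tt})$. Concavity of $x^{p/2}$ gives

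$$\|E_t\|_p^p=\operatorname{tr}(E_tE_t^T)^{p/2}\le\sum_{i>j}\sigma_i^p\left(1+\frac{v_i(t)^2}{G_{tt}}\right)^{p/2}.$$

Draw $t$ with probability $G_{tt}/j$. The mean of $v_i(t)^2/G_{tt}$ is at most $1/j$. By Jensen's inequality the mean of the right side is at most $(1+1/j)^{p/2}f(Q)^p$. ∎

**Proof of the upper bounds:** With exact values, Line 2 gives $f(Q)\le e^*$. The descent multiplies $f^2$ by at most

$$\prod_{j=r_2+1}^{k-c}\frac{j+1}{j}=\rho_c^2 .$$

Inexact values cost a further factor of at most $(1+\eta)^{2r_1+2}$.

For the randomized version, Line 1 evaluates only $\big\lceil\binom nc/\binom{r_1}c\big\rceil$ independent uniform subsets of size $c$. One of them lies inside a fixed optimal selection with probability greater than $1/2$. This proves Theorem 1(a).

For $p>2$, start at Line 3 with $Q=\emptyset$ and use the Frobenius version of $f$. The error in the $p$-norm is at most the error in the Frobenius norm. For small $\eta$ this is at most $2\rho_0$ times the Frobenius PCA error of rank $k$. By Hölder's inequality that PCA error is at most $n^{1/2-1/p}e^*$. This proves the first part of Theorem 2. ∎

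## 3 The hard matrices

All our lower bounds use matrices of the form

$$X=[\,B,\ \Delta W\,],\qquad\Delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^m), \tag{4}$$

where $B$ is an invertible $m\times m$ matrix, $W$ is $m\times N$, and $\delta>0$ is small. The columns of $\Delta W$ contribute almost nothing to the error, but they can be selected.

In this section $m=k+1$. Fix $1\le c\le r_1$ and put $h=k+2-c$, so that $\rho_{c-1}^2=h/(r_2+1)$. For $\sigma>0$ let

$$B=I_{c-1}\oplus\begin{pmatrix}\sigma\mathbf 1^T&\sigma\\ I_{h-1}&-\mathbf 1\end{pmatrix}. \tag{5}$$

Row $c$ of $B$ has norm $\sigma\sqrt h$ and is orthogonal to the other rows. Every unit vector $u$ satisfies

$$\|u^TB\|^2\ge1-u_c^2. \tag{6}$$

Call the last $h$ columns of $B$ *simplex columns*. Call the other columns of $X$ *extra columns*. These are $\mathbf e_1,\dots,\mathbf e_{c-1}$ and the vectors $\Delta w$, for columns $w$ of $W$. The *head* of an extra column is the vector of the first $c$ entries of $\mathbf e_i$ or of $w$, respectively.

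A selection is **aligned** if it contains at least $c$ extra columns and $\mathbf e_c\in\mathbb R^c$ is not in the span of the heads of its extra columns.

**Proposition 2:** Let $1\le\rho<\rho_{c-1}$. There are a rational $\sigma>0$ and a number $\theta>0$, depending only on $r_1,r_2,c,\rho$, such that for every $W$, all sufficiently small $\delta$, and every $\Theta$:

(i) An aligned selection of $r_1$ linearly independent extra columns has error at most $\theta$.

(ii) A selection that is not aligned has error greater than $\rho\theta$.

If $W$ has rational entries of bit length at most $\beta$, one can take $\delta=2^{-O(\beta+\log N)}$, with a constant depending on $r_1,r_2,c,\rho$.

**Proof:** The columns of an approximation (1) lie in a hyperplane $u^\perp$ of $\mathbb R^{k+1}$ that contains $S$. Therefore

$$\operatorname{err}(S)\ge\min\{\|u^TX\|:\ \|u\|=1,\ u\perp S\}. \tag{7}$$

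Equality holds if $S$ is linearly independent. In that case $r_2$ vectors complete $S$ to a basis of $u^\perp$, and the residual $uu^TX$ has rank one.

Choose $\sigma\le1/(2h)$ small enough that there is a $\theta$ with

$$\sigma\sqrt h<\theta,\qquad\rho\theta<\rho_{c-1}\,\sigma\sqrt h\,\sqrt{1-\sigma^2h^2}. \tag{8}$$

(i) There is $z\in\mathbb R^c$ with $z_c=1$ that is orthogonal to all selected heads. The vector

$$u=(\delta^{c-1}z_1,\dots,\delta z_{c-1},1,0,\dots,0)^T$$

is orthogonal to the selection and has norm at least $1$. So the error is at most $\|u^TX\|=\sigma\sqrt h+O(\delta)$, which is below $\theta$ for small $\delta$.

(ii) Let $u\perp S$ be a unit vector. If $\|u^TB\|>\sigma h$ then $\|u^TX\|>\rho\theta$, by (8) and $\rho_{c-1}\le\sqrt h$. Otherwise (6) gives $u_c^2\ge1-\sigma^2h^2\ge3/4$.

Suppose a linear combination of the selected heads equals $\mathbf e_c$. Apply $\delta^{-c}\Delta$ to the same combination of the full vectors $\mathbf e_i$ and $w$. The result is a vector $\mathbf e_c+O(\delta)$ in $\operatorname{span}S$. This forces $u_c=O(\delta)$, a contradiction for small $\delta$.

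Since $S$ is not aligned, it must have at most $c-1$ extra columns. It then contains at least $r_1-c+1=h-(r_2+1)$ simplex columns. The inner products of $u$ with the $h$ simplex columns sum to $\sigma hu_c$, and at most $r_2+1$ of them are nonzero. By Cauchy–Schwarz,

$$\|u^TX\|\ge\frac{\sigma h|u_c|}{\sqrt{r_2+1}}\ge\rho_{c-1}\,\sigma\sqrt h\,\sqrt{1-\sigma^2h^2}>\rho\theta .$$

For the last claim, $z$ and the coefficients of the combination can be taken as solutions of linear systems of order at most $c$. By Cramer's rule every constant hidden in $O(\delta)$ is at most $2^{O(\beta)}\sqrt N$. ∎

## 4 Lower bounds for heuristic search

### 4.1 Hiding a selection

Let $B$ in (4) be any invertible matrix of order $m\ge k+1$, and let $N\ge r_1$. For each $P\subseteq[N]$ of size $r_1$, choose $W_P=(w_{ij})$ with two properties:

1. $\sum_{i\le c}w_{ij}=0$ for every $j\in P$.
2. Every minor $\det W_P[T,J]$ with rows $T$ and columns $J$ is nonzero, unless $[c]\subseteq T$ and $J\subseteq P$.

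A generic matrix with the first property has the second. Indeed, if $[c]\not\subseteq T$, the entries of $W_P[T,J]$ can be prescribed freely. If $[c]\subseteq T$ and $J\not\subseteq P$, then at most $|T|-1$ of its columns are confined to a common hyperplane, and the others are free. In both cases the minor is a nonzero polynomial.

Put $X_P=[B,\Delta W_P]$. Write a column subset as $Q=(I,J)$, where $I$ indexes columns of $B$ and $J\subseteq[N]$. We say that $Q$ **hits** $P$ if $|J|\ge c$ and $J\subseteq P$.

**Proposition 3:** Consider a spectral search that makes at most $t$ evaluations. For all sufficiently small $\delta$ there are a set $P$ and valid answers for $X_P$ such that the output hits $P$ with probability at most $(t+1)\binom{r_1}c/\binom Nc$.

**Proof:** Suppose $Q=(I,J)$ does not hit $P$ and $|Q|\le m$. Let $b_I$ be the exterior product of the columns $I$ of $B$, and let $\mathbf e_T=\bigwedge_{i\in T}\mathbf e_i$. The exterior product of the columns of $Q$ is

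$$\sum_{|T|=|J|}\delta^{\sum_{i\in T}i}\,\det W_P[T,J]\ \ b_I\wedge\mathbf e_T. \tag{9}$$

All minors in this sum are nonzero. The sets $T$ of size $|J|$ with $b_I\wedge\mathbf e_T\ne0$ are the bases of a matroid, namely a truncation of the matroid of the $\mathbf e_i$ modulo $\operatorname{span}B_I$. A matroid with distinct element weights has a unique lightest basis. So exactly one of these sets, $T^*$, minimizes $\sum_{i\in T}i$.

It follows that $Q$ is linearly independent for small $\delta$, and

$$\operatorname{span}Q\ \longrightarrow\ \operatorname{span}\big(B_I,\ \mathbf e_i:i\in T^*\big)\qquad(\delta\to0). \tag{10}$$

The limit depends only on $I$ and $|J|$. Let $\Pi$ be the projection on its orthogonal complement, and define the *reference answer* at $Q$ to be the singular values of $\Pi[B,0]$. We have $R(Q)\to\Pi[B,0]$, and both matrices have rank $m-|Q|$. Thus the reference answer is valid within the factor $1+\eta$ for small $\delta$.

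If $Q$ does not hit $P$ and $|Q|>m$, we can shrink $J$ to get a subset of size $m$ that still does not hit $P$. Then $R(Q)=0$, and we take the reference answer to be zero. There are finitely many pairs $(P,Q)$, so every sufficiently small $\delta$ works for all of them.

Give the reference answer at every subset that does not hit $P$, and the exact answer elsewhere. Now fix the random choices of the search and run it, for at most $t$ evaluations, on reference answers alone. Together with its output it names at most $t+1$ subsets, and these do not depend on $P$. For uniform $P$, each one hits $P$ with probability at most $\binom{r_1}c/\binom Nc$. If none does, the run on $X_P$ is identical to this run. Averaging over the random choices gives the required $P$. ∎

**Proof of Theorem 1(b):** Use $B$ from (5) and $N=n-k-1$. The heads of the columns in $P$ have coordinate sum zero, so $P$ is aligned. Its columns are independent, as shown by a minor on $r_1$ rows other than row $c$. By Proposition 2, $e^*\le\theta$, and every selection of ratio $\rho$ is aligned.

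We claim that every aligned selection hits $P$. Let its extra columns be $(I,J)$, with $I\subseteq[c-1]$ and $|I|+|J|\ge c$. If it does not hit $P$, there is $J'\subseteq J$ of size $c-|I|$ such that $|J'|<c$ or $J'\not\subseteq P$. Then $\det W_P[[c]\setminus I,J']\ne0$. The heads therefore span $\mathbb R^c$, a contradiction.

Proposition 3 now gives $(t+1)\binom{r_1}c/\binom Nc\ge1/2$. ∎

### 4.2 Schatten norms with $p>2$

**Proof of the lower bound in Theorem 2:** Take $c=r_1$, $\nu\ge2$ and $0<\sigma\le1$. Let $U$ be an orthogonal $\nu\times\nu$ matrix with first row $\mathbf 1^T/\sqrt\nu$. Form the direct sum of $I_{c-1}$ and $r_2+1$ copies of $\operatorname{diag}(1,\sigma,\dots,\sigma)U$. Its order is $m=c-1+(r_2+1)\nu$.

Keeping the first $c-1$ rows in place, permute the others so that the first rows of the copies become rows $c+1,\dots,k+1$. Call the result $B$. Then $B=\Sigma O$, where $O$ is orthogonal and $\Sigma$ is diagonal, with entries $1$ on $H=[k+1]\setminus\{c\}$ and $\sigma$ elsewhere. Write $\mathbb R^H$ for the coordinate subspace on $H$, which has dimension $k$.

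For the selection $P$, the term $T=[c]$ in (9) vanishes. The unique leading term is $T=[c+1]\setminus\{c\}\subseteq H$. The $r_2$ unrestricted vectors can complete the limiting span to $\mathbb R^H$, so

$$\limsup_{\delta\to0}e^*\le\sigma\big((r_2+1)(\nu-1)\big)^{1/p}. \tag{11}$$

Now let $S$ be a selection that does not hit $P$. If $S$ contains a column from one of the copies, then that column, normalized, has distance

$$s=\frac{\sigma\sqrt{\nu-1}}{\sqrt{1+\sigma^2(\nu-1)}}$$

from $\mathbb R^H$. Otherwise the limit (10) is $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_c)$, and $\mathbf e_c$ has distance $1$ from $\mathbb R^H$.

In both cases, every $k$-dimensional space $\mathcal V$ containing the limit has a unit vector at distance at least $s$ from $\mathbb R^H$. The largest principal angle between spaces of equal dimension is symmetric. So some unit $y\in\mathbb R^H$ has distance at least $s$ from $\mathcal V$. Since $y=B(O^Ty)$, the residual of $B$ with respect to $\mathcal V$ has spectral norm at least $s$. Hence

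$$\liminf_{\delta\to0}\operatorname{err}(S)\ge s. \tag{12}$$

Set $\nu=\lfloor n/(2r_2+2)\rfloor$ and $\sigma=(\nu-1)^{-1/2}$, so that $s=1/\sqrt2$. For large $n$ we have $\nu-1\ge n/(3r_2+3)$. The quotient of (12) and (11) is then at least $n^{1/2-1/p}/\sqrt{6(r_2+1)}$. For small $\delta$, a selection with the ratio stated in the theorem must therefore hit $P$. Since $N=n-m\ge n/2-r_1$, Proposition 3 gives $t=\Omega(n^{r_1})$. ∎

**Proof of the Corollary:** For the Spectral norm use the last construction with $\sigma=(\nu-1)^{-1/4}$. As $\nu$ grows, $\sigma\to0$ and $s\to1$. Fix $\nu$ with $s>\sigma+\epsilon$. As $\delta\to0$ we have $E_{\rm PCA}(X_P,r_2)\to1$. By (11) and (12), a selection satisfying (3) must hit $P$.

For a general norm use the proof of Theorem 1(b) with $c=r_1$ and a fixed $1<\rho<\rho_{c-1}$. A selection that does not hit $P$ has $\operatorname{err}(S)-e^*>(\rho-1)\theta$. For small $\delta$ we also have $E_{\rm PCA}(X_P,r_2)\le2\|B\|_1$. So (3) forces a hit when $\epsilon\le\epsilon_0=(\rho-1)\theta/(2\|B\|_1)$.

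In both cases Proposition 3 gives $\Omega(n^{r_1})$ evaluations. ∎

## 5 Lower bounds for arbitrary algorithms

An algorithm that reads $W_P$ can find $P$ at once. To prove Theorem 3 we construct a matrix $W$ for which an aligned selection exists exactly when a given formula is satisfiable. A satisfying assignment will produce $r_1$ columns, and any $c$ of them will certify satisfiability.

Witnesses that survive erasures appear in (Gál et al. 1999). The divisibility test below is standard in algebraic proof systems (Ben-Sasson and Sudan 2008). Encoding many coordinates in parallel under ETH is used in (Guruswami et al. 2024).

We use the following standard consequence of ETH and the sparsification lemma (Impagliazzo, Paturi, and Zane 2001). There is $\gamma>0$ such that satisfiability of formulas with $M$ clauses cannot be decided in deterministic time $O(2^{\gamma M})$, even when each clause has at most three literals and each variable occurs at most three times.

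In this section $r_1,r_2,c,\rho$ are constants and $M$ grows. Taking $C\ge9$ ensures $c\ge9$. Put $b=\lfloor c/9\rfloor$ and $D=5b$, and fix a prime $q$ with $r_1<q\le2r_1$.

### 5.1 Encoding the formula

Distribute the clauses evenly among blocks $0,\dots,b-1$. The clauses of one block contain at most $\mu=3\lceil M/b\rceil$ occurrences of variables.

Next assign the variables to blocks, one at a time. An occurrence belongs to *cell* $(i,j)$ if its clause is in block $i$ and its variable is in block $j$. For each $i$, fewer than $b/3$ cells $(i,j)$ hold more than $3\mu/b$ occurrences. A variable occurs at most three times, so it can be placed to avoid all such cells. In the end every cell holds at most $\ell_0=\lfloor3\mu/b\rfloor+3$ occurrences.

For each integer $s$ with $|s|<b$, create $\ell_0$ *tracks* $u$ with shift $s(u)=s$. Give the occurrences in cell $(i,j)$ distinct tracks of shift $j-i$. Add unused tracks of shift zero until the number of tracks is

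$$\ell=3(2b-1)\ell_0\le54M/b+O(1).$$

The unknowns are row vectors $x_i,y_i\in\mathbb F_q^\ell$ for $0\le i<b$. An occurrence in cell $(i,j)$ on track $u$ is represented by both $x_{iu}$ and $y_{ju}$. We impose

$$\sum_jy_{ju}z^j=z^{s(u)}\sum_ix_{iu}z^i\qquad\text{for all }u, \tag{13}$$

as identities in $z$. They force the two representatives to agree. In block $i$ we also impose three kinds of equations:

- $x_{iu}^2=x_{iu}$ for each occurrence represented in $x_i$.
- For each clause in the block, the product of its negated literals, written in $x_i$, is zero.
- For each variable in the block, its representatives in $y_i$ are equal.

Each kind needs at most $\ell/3$ equations. Padding with zero polynomials, write them as $p_{iu}(x_i,y_i)=0$ for $u\in[\ell]$, with $\deg p_{iu}\le3$. A solution of the whole system gives a satisfying assignment. Conversely, a satisfying assignment gives a solution in which all unused entries are zero.

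Let $\lambda_i(z)$ be the Lagrange polynomials of the nodes $0,\dots,b-1$ over $\mathbb F_q$, and let $\omega(z)=\prod_i(z-i)$. Put

$$\tilde x(z)=\sum_i\lambda_i(z)x_i,\qquad\tilde y(z)=\sum_i\lambda_i(z)y_i,\qquad F_u(z,\xi,\zeta)=\sum_i\lambda_i(z)p_{iu}(\xi,\zeta).$$

The block equations hold exactly when there are polynomials $\phi_u$ of degree less than $3b$ with

$$F_u(z,\tilde x(z),\tilde y(z))=\omega(z)\phi_u(z)\qquad\text{for all }u. \tag{14}$$

Collect the $x_i$, the $y_i$ and the coefficients of $\phi=(\phi_u)$ as the rows of $Z\in\mathbb F_q^{D\times\ell}$. For each *position* $\tau\in[r_1]$, let $A_\tau$ be the $5\times D$ matrix for which the rows of $A_\tau Z$ are

$$\sum_i\tau^ix_i,\qquad\sum_i\tau^iy_i,\qquad\tilde x(\tau),\qquad\tilde y(\tau),\qquad\phi(\tau).$$

Whether (13) and (14) hold at $z=\tau$ depends only on these five rows. We say that a $5\times\ell$ matrix *passes at* $\tau$ if its rows satisfy the resulting equations. We have three facts:

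- **(F1)** If the formula is satisfiable, there is $Z$ such that $A_\tau Z$ passes at $\tau$ for every $\tau$.
- **(F2)** If $A_\tau Z$ passes at $\tau$ for $4b$ positions, the formula is satisfiable.
- **(F3)** The matrices $A_\tau$ of any $4b$ positions, stacked, have rank $D$.

For (F2), note that the positions are distinct and nonzero in $\mathbb F_q$. After negative powers are cleared, (13) and (14) have degree less than $4b$, so they hold identically. For (F3), the values at $4b$ positions determine the polynomials $\tilde x,\tilde y,\phi$, and hence $Z$.

### 5.2 Passing to real vectors

From now on regard $A_\tau$ as an integer matrix with entries in $[0,q)$. Then (F3) also holds over $\mathbb R$. A *label* of $\tau$ is an integer $5\times\ell$ matrix $\Lambda$ with entries in $[0,Dq^2)$ that passes at $\tau$ modulo $q$. Put

$$K=(D+1)!\,(Dq^2)^{D+1}+2,\qquad\kappa=(1,K,\dots,K^{\ell-1})^T.$$

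We will use Cauchy's bound: a nonzero integer polynomial whose coefficients are at most $K-2$ in absolute value does not vanish at $K$.

**Proposition 4:** Suppose the formula is unsatisfiable. For any $4b$ distinct positions $\tau$ with labels $\Lambda_\tau$, the rows of the matrices $[A_\tau,\Lambda_\tau\kappa]$ span $\mathbb R^{D+1}$.

**Proof:** Let $A$ and $\Lambda$ be the stacked matrices. By (F2), $AZ=\Lambda$ has no solution modulo $q$. By (F3), some minor of order $D+1$ formed from $A$ and one column of $\Lambda$ is nonzero modulo $q$, and hence nonzero.

Take the minor of $[A,\Lambda\kappa]$ on the same rows. By linearity in the last column it is a polynomial in $K$, with the previous minor as one coefficient. All its coefficients are at most $K-2$ in absolute value, so it is nonzero. ∎

For each position introduce row vectors of variables $t_\tau\in\mathbb R^5$, $v_\tau\in\mathbb R^{c-1-D}$ and $v'_\tau\in\mathbb R^{k+1-c}$. Also introduce variable vectors $g_1,\dots,g_{c-1}\in\mathbb R^c$. For each label $\Lambda$ of $\tau$ define

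$$w(\tau,\Lambda)=(t_\tau A_\tau,\ v_\tau,\ t_\tau\Lambda\kappa)^T\in\mathbb R^c .$$

**Proposition 5:** In polynomial time one can give the variables integer values of $O(\ell)$ bits such that:

- **(G1)** $g_1,\dots,g_{c-1},\mathbf e_c$ form a basis of $\mathbb R^c$.
- **(G2)** For distinct labels $\Lambda,\Lambda'$ of $\tau$, the difference $w(\tau,\Lambda)-w(\tau,\Lambda')$ is a nonzero multiple of $\mathbf e_c$.
- **(G3)** The $r_1$ vectors $(t_\tau A_\tau,v_\tau,v'_\tau)\in\mathbb R^k$ are linearly independent.
- **(G4)** If the formula is unsatisfiable, any $c$ of the vectors $g_i$ and $w(\tau,\Lambda)$, with no position repeated, are linearly independent.

**Proof:** Each instance of each condition is implied by the nonvanishing of a determinant or a linear form. We first show that these can be chosen to be nonzero polynomials in the variables. This is clear for (G1). For (G2), uniqueness of expansions in base $K$ gives $\Lambda\kappa\ne\Lambda'\kappa$.

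Consider any $c-1$ positions. Choose $D$ of them one at a time, taking one row of $A_\tau$ from each, so that the chosen rows are independent. This is possible by (F3), because at every step at least $c-D\ge4b$ positions are unused. At the chosen positions let $t_\tau$ pick out the chosen row, and set $v_\tau=0$. At the other $c-1-D$ positions set $t_\tau=0$, and let the $v_\tau$ be distinct standard basis vectors. This makes the $c-1$ vectors $(t_\tau A_\tau,v_\tau)$ independent.

This assignment handles (G3). Set $v'_\tau=0$ at these $c-1$ positions, and use distinct standard basis vectors for $v'_\tau$ at the remaining $r_1-c+1\le k+1-c$ positions. It also handles each instance of (G4) that involves some $g_i$. Such an instance has at most $c-1$ vectors $w(\tau,\Lambda)$, which can be made independent and then completed to a basis by the $g_i$.

The remaining instances of (G4) involve $c$ positions with labels. Repeat the same procedure with $D+1$ rows of the matrices $[A_\tau,\Lambda_\tau\kappa]$. Again at least $c-D$ positions are unused at each step, so Proposition 4 applies.

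In each of these determinants a variable occurs in only one vector, and occurs there linearly. All our polynomials are therefore multilinear. Their coefficients are integers bounded by $K'-2$, for an explicit $K'=2^{O(\ell)}$. Give the $i$th variable the value $(K')^{2^i}$. Distinct multilinear monomials become distinct powers of $K'$, so by Cauchy's bound none of the polynomials vanishes. The number of variables is a constant, so the values have $O(\ell)$ bits. ∎

### 5.3 The reduction

**Proof of Theorem 3:** By (G1) there is an invertible matrix $\Psi$ with $\Psi g_i=\mathbf e_i$ and $\Psi\mathbf e_c=\mathbf e_c$. Let $W$ have one column for each position $\tau$ and each label $\Lambda$ of $\tau$. Its first $c$ entries are $\Psi w(\tau,\Lambda)$, and its remaining entries are $v'_\tau$. Build $X$ as in Proposition 2.

Suppose the formula is satisfiable. Take $Z$ from (F1), with integer entries in $[0,q)$. The integer product $\Lambda_\tau=A_\tau Z$ is a label of $\tau$. All $r_1$ vectors $w(\tau,\Lambda_\tau)$ are orthogonal to $(-(Z\kappa)^T,0,1)^T$, so their span does not contain $\mathbf e_c$. Applying $\Psi$ preserves this. The corresponding selection is thus aligned, and it is independent by (G3). By Proposition 2, every selection of ratio $\rho$ is aligned.

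Suppose the formula is unsatisfiable, and consider a selection with at least $c$ extra columns. If two of them share a position, their heads span $\mathbf e_c$ by (G2). Otherwise the heads span $\mathbb R^c$ by (G4). So no selection is aligned.

We can therefore decide satisfiability by running an algorithm of ratio $\rho$ and testing its output for alignment with Gaussian elimination.

Since $Dq^2\le r_1^4$, there are at most $r_1^{20\ell+1}$ pairs $(\tau,\Lambda)$ to examine. The entries of $X$ have $O(\ell)$ bits. As $b\ge c/18$, both the construction time and the bit length $L$ of $X$ are at most

$$2^{C_0M(\log_2r_1)/c}\operatorname{poly}(M),$$

where $C_0$ is an absolute constant. Put $C=\max(9,2C_0/\gamma)$. If $c\ge Ca\log_2r_1$, an algorithm with running time $O(L^a)$ would decide satisfiability in time $2^{\gamma M/2}\operatorname{poly}(M)$. This contradicts ETH. ∎

## 6 Discussion

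These are worst-case bounds. The hard matrices contain nearly dependent columns, and the bounds are consistent with the good performance of heuristic search reported on real data.

Theorems 1 and 2 allow arbitrarily fine precision but do not cover exact singular values. Theorem 3 places no restriction on access to $X$, but it is conditional and loses a factor of order $\log r_1$ in the exponent. We do not know whether that factor can be removed.
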